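\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\CVaR}{CVaR}

\title{A Short Proof of a Corrected Upper Bound for\\
Bayesian Risk Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon Bayesian risk Markov decision processes with
conditional value-at-risk (CVaR). The main theorem of Lin, Ren and Zhou states
that their $\alpha$-function approximation bounds the optimal value from above.
We show that this statement is false at every confidence level, even with two
stages, one state and one action. We then make two changes to the recursion and
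prove the upper bound by an induction that uses only Bayes' rule and the
inequality $(x+y)^+\le x^++y$ for $y\ge0$. The corrected bound needs no extra
assumption on the model, keeps one $\alpha$-function per action, and also bounds
the value of its greedy policy. The accompanying convexity theorem is false as
stated too, and we prove it under amended hypotheses. Exactly solved examples
show that neither change to the recursion suffices alone.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) fitted to a small data set has uncertain
parameters. The Bayesian risk MDP (BR-MDP) of Lin, Ren and Zhou \cite{LRZ}
accounts for this by applying a risk functional to the current posterior at every
stage. Exact dynamic programming must then range over all posteriors, so cheap
bounds on the optimal value are useful.

For CVaR, \cite{LRZ} constructs an approximate value function $\widetilde V_t$
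from a vector $u$ of thresholds. Its main guarantee
\cite[Theorem~4.4]{LRZ} is that $\min_u\widetilde V_t$ is at least the optimal
value $V_t^*$. A companion result \cite[Theorem~4.3]{LRZ} asserts that
$\widetilde V_t$ is convex in $u$ when the costs and transitions are convex.

Both statements have counterexamples. \emph{We therefore do not prove the main
theorem as it was stated, and no such proof exists.} We prove the same inequality,
for the same models, for a modified approximation $\widehat V_t$. The original
recursion has two defects. It lets a low present cost cancel a future risk that
the nested objective still charges for, and it lets the next action depend on the
unknown parameter. Moving one bracket removes the first defect, and fixing a rule
for the next action removes the second. The induction step then takes one
displayed line.

Our contributions are thus the following. First, we disprove the two theorems and
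locate the invalid step in the proof of the upper bound. Second, we give corrected
versions with short proofs that use no result of \cite{LRZ}. The corrected bound
can moreover be minimized over constant thresholds in closed form.

\section{Related Literature}

The upper bound of \cite{LRZ} is quoted by Lin and Zhou \cite{LZ}, who study the
infinite-horizon problem by a different method based on finite sets of
posteriors. We know of no earlier counterexample or correction. Hau et al.\
\cite{Hau} refute certain dynamic programs for \emph{static} CVaR; the cause
there is a failed saddle point property, which plays no role here.

Our correction combines known ideas. Splitting the positive part into a present
and a future term already occurs in the auxiliary function $\bar\alpha_t$ of
\cite[Section~4.2]{LRZ}. That function multiplies the whole continuation value by
$1/(1-\alpha)$, whereas we multiply only its excess over the next threshold. This
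recentering is a form of potential-based shaping \cite{Ng}. The closest argument
is that of Guigues, Shapiro and Cheng \cite[Proposition~4.1]{GSC}, who bound a
nested risk by fixing a policy and thresholds and inducting backward with Jensen's
inequality. Their noise has a known law and is independent across stages. We
follow the same plan with an evolving posterior, and we keep the expectation over
the noise inside the positive part. Comparisons of nested and static risk
measures, of which Proposition~\ref{prop:tight}(i) gives a Bayesian instance, are
studied in \cite{XS,IPS}.

The use of $\alpha$-functions comes from partially observable MDPs \cite{SS}. It
is well known there that letting actions depend on the hidden state gives an
optimistic bound, while fixing a controller gives a pessimistic one
\cite{Hauskrecht}; see \cite{Ahmadi} for risk-averse controllers. Our second change
applies this principle.

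\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries: CVaR and Bayes' rule}

Fix $\alpha\in(0,1)$, and put $\kappa=1/(1-\alpha)$ and
$\phi(z,u)=u+\kappa(z-u)^+$. As in \cite{LRZ}, we work with the formula of
Rockafellar and Uryasev \cite{RU},
\begin{equation}\label{eq:cvar}
  \CVaR_\alpha(Z)=\inf_{u\in\R}\E[\phi(Z,u)].
\end{equation}
This is the average of the largest $1-\alpha$ fraction of outcomes, with an atom
split if necessary. It is monotone in $Z$ and is at least $\E[Z]$. We write
$\rho_\mu$ for $\CVaR_\alpha$ applied to a function of $\theta\sim\mu$.

Given a parameter $\theta\in\Theta$, the noise $\xi$ has density or mass function
$f(\cdot;\theta)$, and $\E_\theta$ denotes expectation over $\xi$. Observing $\xi$
changes $\mu$ to $\mu^\xi(d\theta)\propto f(\xi;\theta)\mu(d\theta)$. For every
$h\ge0$,
\begin{equation}\label{eq:bayes}
  \int\E_\theta\Big[\int h(\xi,\theta')\,\mu^\xi(d\theta')\Big]\mu(d\theta)
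  =\int\E_\theta[h(\xi,\theta)]\,\mu(d\theta).
\end{equation}
Indeed, the two sides are $\E[\E[h(\xi,\theta)\mid\xi]]$ and $\E[h(\xi,\theta)]$
under the joint law of $(\xi,\theta)$.

\subsection{BR-MDPs and dynamic programming}

A BR-MDP has horizon $T$, states $s\in\cS$, actions $a\in\cA$, stage costs
$\cC_t(s,a,\xi)$ and terminal cost $\cC_T(s)$. The sets $\cS$ and $\cA$ lie in
Euclidean spaces, and $s'$ always denotes the next state $g_t(s,a,\xi)$. As in
\cite{LRZ}, costs are non-negative and all functions that we integrate are taken
to be measurable. Expectations may equal $+\infty$. The optimal value is given by
$V_T^*(s,\mu)=\cC_T(s)$ and
\begin{equation}\label{eq:bellman}
  V_t^*(s,\mu)=\inf_{a\in\cA}\rho_\mu\Big(\E_\theta\big[\cC_t(s,a,\xi)
  +V_{t+1}^*(s',\mu^\xi)\big]\Big).
\end{equation}
The value $V_t^\pi$ of a policy $\pi$ obeys the same recursion with
$a=\pi_t(s,\mu)$ in place of the infimum.

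\subsection{The original approximation}

For $u=(u_0,\dots,u_{T-1})\in\R^T$, equation~(8) of \cite{LRZ} starts from
$\widetilde\alpha_T(s,a,\theta)=\cC_T(s)$ and sets
\begin{equation}\label{eq:old}
  \widetilde\alpha_t(s,a,\theta)=\phi\Big(\E_\theta[\cC_t(s,a,\xi)]
  +\inf_{a'\in\cA}\E_\theta[\widetilde\alpha_{t+1}(s',a',\theta)],\ u_t\Big).
\end{equation}
The approximate value is
$\widetilde V_t(s,\mu,u)=\inf_a\int\widetilde\alpha_t(s,a,\theta)\,\mu(d\theta)$.
We refer to the two theorems about it as follows.
\begin{description}
\item[Claim U] \cite[Theorem~4.4]{LRZ}.
  $V_t^*(s,\mu)\le\inf_u\widetilde V_t(s,\mu,u)$.
\item[Claim C] \cite[Theorem~4.3]{LRZ}. If $\cC_t$ and $g_t$ are jointly convex in
  $(s,a)$ for each $\xi$, then $\widetilde V_t(s,\mu,u)$ is convex in $u$.
\end{description}

\section{An Analytical Upper Bound for BR-MDPs}

We first give the counterexamples, then correct the recursion, and finally state
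what holds in place of the two claims. The proofs are in
Appendix~\ref{app:proofs}.

\subsection{Failure of the original claims}

\begin{proposition}[Claim U is false]\label{prop:U}
Let $\alpha\in(0,1)$ and $T=2$. Take one state, one action,
$\xi\sim\mathrm{Bernoulli}(\theta)$, and
\[
  \cC_0=1-\xi,\qquad \cC_1=(1-\alpha)\xi,\qquad \cC_2=0 .
\]
Let $\mu$ put mass $1-\alpha$ on $\theta=0$ and mass $\alpha$ on $\theta=1/2$. Then
$\widetilde V_0(s,\mu,(1,0))=1<V_0^*(s,\mu)$.
\end{proposition}

This model satisfies the hypotheses of Claim~C. Since it has one action, the
conclusion does not depend on how the inner minimization in \eqref{eq:old} is
interpreted. Section~\ref{sec:examples} gives a version with a continuous prior.

The invalid step is the last inequality of the displayed chain in
\cite[Appendix~B.4]{LRZ}. In this model, that step replaces
$\E_\theta[\int\widetilde\alpha_1(\theta')\,\mu^\xi(d\theta')]$ by
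$\widetilde\alpha_1(\theta)$ inside a positive part. By \eqref{eq:bayes} the two
expressions have the same $\mu$-average, but they differ as functions of $\theta$.
Identity \eqref{eq:bayes} can be used only after the term has been taken out of the
positive part.

\begin{proposition}[Claim C is false]\label{prop:C}
There is a model with $T=1$, $\cS=\cA=[0,1]$, affine costs and a convex transition
function in which $\widetilde V_0$ is not convex in $u$. There is also such a model
with $\cA=\{0,1\}$ and a constant transition function.
\end{proposition}

\subsection{Corrected $\alpha$-function approximation}

Put $u_T=\cC_T$. For $t<T$ we allow the threshold $u_t$ to be any real function of
the state that is bounded below; constants are the case considered in \cite{LRZ}.
Define the residual
\[
  \delta_t(s,a,\theta)=\E_\theta\big[\cC_t(s,a,\xi)+u_{t+1}(s')\big]-u_t(s).
\]
For constant thresholds, \eqref{eq:old} says that the excess
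$\widetilde e_t=\widetilde\alpha_t-u_t$ satisfies $\widetilde e_T=0$ and
\begin{equation}\label{eq:oldexcess}
  \widetilde e_t(s,a,\theta)=\kappa\Big(\delta_t(s,a,\theta)
  +\inf_{a'}\E_\theta[\widetilde e_{t+1}(s',a',\theta)]\Big)^+ .
\end{equation}
We apply the positive part to $\delta_t$ alone, and we choose the next action by an
arbitrary fixed rule $a'=\sigma_t(s,a,\xi)$ that does not involve $\theta$. Thus
$e_T=0$ and
\begin{equation}\label{eq:new}
  e_t(s,a,\theta)=\kappa\Big(\delta_t(s,a,\theta)^+
  +\E_\theta[e_{t+1}(s',a',\theta)]\Big).
\end{equation}
The corrected $\alpha$-functions, again one for each action, and the corrected
value are
\begin{equation}\label{eq:Vhat}
  \widehat\alpha_t(s,a,\theta)=u_t(s)+e_t(s,a,\theta),\qquad
  \widehat V_t(s,\mu,u)=\inf_{a\in\cA}\int\widehat\alpha_t(s,a,\theta)\,\mu(d\theta).
\end{equation}
Like \eqref{eq:old}, the recursion \eqref{eq:new} never refers to a posterior.

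\subsection{Convexity and the upper bound}

\begin{theorem}[Convexity]\label{thm:convex}
\leavevmode
\begin{enumerate}
\item[(i)] In every model, $\int\widehat\alpha_t(s,a,\theta)\,\mu(d\theta)$ is convex
in $u$ for each fixed $a$.
\item[(ii)] Let $\cS$ and $\cA$ be convex, and let all costs, including $\cC_T$, be
convex in $(s,a)$ for each $\xi$. Suppose that either every $g_t$ is affine in
$(s,a)$, or every $g_t$ is componentwise convex in $(s,a)$ and all costs and
transitions are non-decreasing in $s$ in the componentwise order. Then the original
$\widetilde V_t(s,\mu,u)$ is convex in $u\in\R^T$.
\end{enumerate}
\end{theorem}

By (i), minimizing $\widehat V_t$ over $u$ takes one convex problem per action. Part
(ii) amends Claim~C with the usual hypotheses of convex dynamic programming. Our
main result, which replaces Claim~U, uses neither part.

\begin{theorem}[Upper bound]\label{thm:upper}
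For every rule $\sigma$, all thresholds $u$, and all $t,s,\mu$,
\[
  V_t^*(s,\mu)\le\widehat V_t(s,\mu,u).
\]
In particular, $V_t^*\le\inf_u\widehat V_t$. If a policy $\widehat\pi$ attains the
infimum in \eqref{eq:Vhat} at every stage, state and posterior, then also
$V_t^{\widehat\pi}(s,\mu)\le\widehat V_t(s,\mu,u)$.
\end{theorem}

The theorem also gives a case in which the original bound is valid. Suppose that
the thresholds are constant and that, for $t\le k\le T-2$, we have $\delta_k\ge0$
and the infimum in \eqref{eq:oldexcess} is attained by an action $\sigma_k(s,a)$
independent of $\theta$. Then \eqref{eq:oldexcess} and \eqref{eq:new} coincide, so
$V_t^*\le\widetilde V_t$ at this $u$.

To describe the size of the bound, draw $\theta\sim\mu$ and, given $\theta$, draw
$\xi_t,\dots,\xi_{T-1}$ independently from $f(\cdot;\theta)$. Generate a trajectory by
\begin{equation}\label{eq:path}
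  (s_t,a_t)=(s,a),\qquad s_{k+1}=g_k(s_k,a_k,\xi_k),\qquad
  a_{k+1}=\sigma_k(s_k,a_k,\xi_k).
\end{equation}
Let $c_k(s,a,\theta)=\E_\theta[\cC_k(s,a,\xi)]$, with $\E_\theta[\cC_T(s')]$ added
when $k=T-1$.

\begin{proposition}[Optimized thresholds]\label{prop:tight}
\leavevmode
\begin{enumerate}
\item[(i)] For $t<T$ and constant thresholds,
\[
  \inf_{u\in\R^T}\widehat V_t(s,\mu,u)=\inf_{a\in\cA}\sum_{k=t}^{T-1}
  \CVaR_{1-(1-\alpha)^{k-t+1}}\big(c_k(s_k,a_k,\theta)\big).
\]
For $t=T-1$ this equals $V_{T-1}^*(s,\mu)$.
\item[(ii)] Let $\mu$ be the point mass at $\theta_0$, and suppose that the MDP with
parameter $\theta_0$ has finite values and an optimal policy. Then
$\widehat V_t(s,\mu,u)=V_t^*(s,\mu)$ for suitable $\sigma$ and state-dependent $u$.
\end{enumerate}
\end{proposition}

By (i), the optimized bound never exceeds $\sum_k\sup c_k$, although \eqref{eq:new}
multiplies by $\kappa$ at every stage.

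\section{Numerical Examples}\label{sec:examples}

We solve three problems exactly. Each has one state, $T=2$, $\alpha=1/2$, $\cC_2=0$
and $\xi\sim\mathrm{Bernoulli}(\theta)$. The posteriors after observing $0$ and $1$
are $\mu^0$ and $\mu^1$.

\begin{enumerate}
\item[(1)] \textbf{Opposing costs, two-point prior.} This is the model of
Proposition~\ref{prop:U}, with $u=(1,0)$. Here $V_1^*(\mu^0)=1/6$ and
$V_1^*(\mu^1)=1/4$. Hence $V_0^*=\max\{7/6,\,17/24\}=7/6$.

\item[(2)] \textbf{Opposing costs, uniform prior.} Keep the same costs and $u$, and let
$\mu$ be uniform on $[0,1]$. The posterior densities are $2(1-\theta)$ and $2\theta$,
so
\[
  V_1^*(\mu^0)=\int_{1-1/\sqrt2}^{1}2\theta(1-\theta)\,d\theta
  =\frac12-\frac{\sqrt2}{6},\qquad
  V_1^*(\mu^1)=\int_{1/\sqrt2}^{1}2\theta^2\,d\theta=\frac23-\frac{\sqrt2}{6}.
\]
Hence $V_0^*=\rho_\mu\big(\frac32-\frac{\sqrt2}{6}-\frac56\theta\big)
=\frac{31}{24}-\frac{\sqrt2}{6}$.

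\item[(3)] \textbf{Guessing.} Let $\cA=\{0,1\}$, $\cC_0=0$ and $\cC_1=|a-\xi|$, with
$\mu$ uniform on $\{1/4,3/4\}$. The best guess repeats the first observation. Its
expected cost given $\theta$ is $1/4$ with posterior probability $3/4$, and is $3/4$
otherwise. Hence $V_0^*=1/2$. For $u=(1/4,1/4)$ we have $\delta_0=0$ and
$\min_{a'}\widetilde e_1(s,a',\theta)=0$ for both values of $\theta$, so
$\widetilde V_0=1/4$. For the corrected bound we take $\sigma_0=\xi$.
\end{enumerate}

\begin{table}[h]
\centering
\caption{The original approximation, the optimal value, and the corrected bound
computed from Proposition~\ref{prop:tight}(i).}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
Problem & $\widetilde V_0$ at the stated $u$ & $V_0^*$
  & $\inf_{u\in\R^2}\widehat V_0$\\
\midrule
(1) & $1$   & $7/6$ & $5/4$\\
(2) & $1$   & $31/24-\sqrt2/6\approx1.056$ & $19/16$\\
(3) & $1/4$ & $1/2$ & $3/4$\\
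\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} shows that neither change suffices alone. Fixing the next action has
no effect in problems (1) and (2), which have one action. Moving the bracket has no
effect in problem (3), where $\delta_0=0$.

\section{Conclusion}

The $\alpha$-function approximation of \cite{LRZ} need not be an upper bound, and it
need not be convex under the stated hypotheses. After two changes to the recursion,
the upper bound holds in every model and has a short proof. The counterexamples
concern only these guarantees. They do not affect the BR-MDP formulation or its exact
dynamic program, and they do not contradict the experiments reported in \cite{LRZ}.

The corrected bound depends on the rule $\sigma$ and can be loose, as problem (3)
shows. Choosing $\sigma$ well and estimating the gap are left for future work.

\appendix
\section{Nomenclature}
\begin{itemize}
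\item $\kappa=1/(1-\alpha)$, and $\phi(z,u)=u+\kappa(z-u)^+$.
\item $s'$, $\mu^\xi$: the state and the posterior after observing $\xi$.
\item $u_t$, $\delta_t$, $\sigma_t$: threshold, residual, and rule for the next action.
\item $\widetilde\alpha_t$, $\widetilde e_t$, $\widetilde V_t$: the original
$\alpha$-function, its excess over $u_t$, and its value.
\item $\widehat\alpha_t$, $e_t$, $\widehat V_t$: their corrected counterparts.
\end{itemize}

\section{Proof Details}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:U}}
\begin{proof}
We omit the state and the action. For $u=(1,0)$, recursion \eqref{eq:old} gives
\[
  \widetilde\alpha_1(\theta)=\phi\big((1-\alpha)\theta,0\big)=\theta,\qquad
  \widetilde\alpha_0(\theta)=\phi\big((1-\theta)+\theta,1\big)=1 .
\]
So $\widetilde V_0=1$, whatever the prior.

If $\theta=0$, then $\xi=0$ surely, so the argument of $\rho_\mu$ in
\eqref{eq:bellman} takes the value $z=1+V_1^*(\mu^0)$. The posterior $\mu^0$ gives
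mass $\alpha/(2-\alpha)>0$ to $\theta=1/2$. Hence
$V_1^*(\mu^0)\ge(1-\alpha)\int\theta\,\mu^0(d\theta)>0$, and $z>1$. In
\eqref{eq:cvar}, keep only the positive part at $\theta=0$, which has mass
$1-\alpha$. This gives
\[
  V_0^*(\mu)\ge\inf_{v\in\R}\big\{v+(z-v)^+\big\}=z>1.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:C}}
\begin{proof}
Let $\alpha=1/2$ and $\xi\sim\mathrm{Bernoulli}(\theta)$, with $\mu$ uniform on
$\{1/4,3/4\}$. Set
\[
  \cC_0=5(1-a)+8a\xi,\qquad g_0=1-2a(1-a),\qquad \cC_1(s)=1-s .
\]
The expected total costs under the two parameters are $x=5-a-2a^2$ and
$y=5+3a-2a^2$. Thus
\[
  \widetilde V_0(u)=\inf_a F(a,u),\qquad F(a,u)=u+(x-u)^++(y-u)^+ .
\]
We have $F(1,3)=6$ and $F(0,5)=5$. For every $a\in[0,1]$,
\[
  F(a,4)\ge\max\{x+y-4,\ y\}=6+\max\{2a(1-2a),\ (1-a)(2a-1)\}\ge6 .
\]
Therefore
$\widetilde V_0(4)\ge6>\frac{11}{2}\ge\frac12\big(\widetilde V_0(3)+\widetilde V_0(5)\big)$.
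The same calculation applies to $\cA=\{0,1\}$, on which $g_0\equiv1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
(i) Unrolling \eqref{eq:new} along the trajectory \eqref{eq:path} gives
\begin{equation}\label{eq:unrolled}
  \int\widehat\alpha_t(s,a,\theta)\,\mu(d\theta)
  =u_t(s)+\sum_{k=t}^{T-1}\kappa^{k-t+1}\,\E\big[\delta_k(s_k,a_k,\theta)^+\big].
\end{equation}
The law of the trajectory does not depend on $u$, and each $\delta_k$ is affine in
$u$. So the right side is convex in $u$.

(ii) We show by backward induction that, for each $\theta$, the function
$\widetilde\alpha_t$ is jointly convex in $(s,a,u)$, and in the monotone case also
non-decreasing in $s$. This holds at $t=T$. If it holds at $t+1$, then either
hypothesis on $g_t$ makes $\widetilde\alpha_{t+1}(g_t(s,a,\xi),a',\theta)$ jointly
convex in $(s,a,a',u)$. Convexity is preserved by taking $\E_\theta$, minimizing over
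the convex set $\cA$, and adding $\E_\theta[\cC_t]$. No infimum is $-\infty$, because
$\widetilde\alpha_{t+1}\ge u_{t+1}$. Since $\phi$ is jointly convex and
non-decreasing in $z$, \eqref{eq:old} shows that $\widetilde\alpha_t$ is jointly
convex. In the monotone case each of these operations also preserves monotonicity in
$s$, which completes the induction. Integrating over $\theta$ and minimizing over
$a\in\cA$ gives the convexity of $\widetilde V_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
At $t=T$ both sides equal $\cC_T(s)$. Assume the bound at $t+1$, and fix $s,\mu,a$.
With $a'=\sigma_t(s,a,\xi)$, put
\[
  r(\xi)=\int e_{t+1}(s',a',\theta')\,\mu^\xi(d\theta')\ \ge 0 .
\]
The action $a'$ does not depend on $\theta'$, so the induction hypothesis gives
$V_{t+1}^*(s',\mu^\xi)\le u_{t+1}(s')+r(\xi)$. Choose the action $a$ in
\eqref{eq:bellman} and the threshold $u_t(s)$ in \eqref{eq:cvar}. With $\delta_t$ and
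$e_t$ evaluated at $(s,a,\theta)$, we obtain
\[
  V_t^*(s,\mu)-u_t(s)
  \le\kappa\int\big(\delta_t+\E_\theta[r]\big)^+d\mu
  \le\kappa\int\big(\delta_t^++\E_\theta[r]\big)\,d\mu
  =\int e_t\,d\mu .
\]
The second inequality uses $r\ge0$, and the equality is \eqref{eq:bayes} followed by
\eqref{eq:new}. Taking the infimum over $a$ completes the induction. The same
argument with $V^{\widehat\pi}$ in place of $V^*$ and $a=\widehat\pi_t(s,\mu)$ proves
the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}
\begin{proof}
(i) Substitute $v_k=u_k-u_{k+1}$ for $k<T-1$ and $v_{T-1}=u_{T-1}$. This is a
bijection of $\R^T$, under which $\delta_k=c_k-v_k$ and $u_t=\sum_{k=t}^{T-1}v_k$. The
right side of \eqref{eq:unrolled} becomes
\[
  \sum_{k=t}^{T-1}\Big(v_k+\kappa^{k-t+1}\,
  \E\big[(c_k(s_k,a_k,\theta)-v_k)^+\big]\Big).
\]
Minimize each term over its own $v_k$, using \eqref{eq:cvar} at level
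$1-(1-\alpha)^{k-t+1}$, and then minimize over $a$. For $t=T-1$ the result is
\eqref{eq:bellman}.

(ii) The posterior remains $\mu$, so \eqref{eq:bellman} is the Bellman equation of
the MDP with parameter $\theta_0$. Let $\pi_k^*(s)$ attain its minimum. Take
$u_k(s)=V_k^*(s,\mu)$ and $\sigma_k(s,a,\xi)=\pi_{k+1}^*(g_k(s,a,\xi))$, with
$\sigma_{T-1}$ arbitrary. Then $\delta_k(s,\pi_k^*(s),\theta_0)=0$ for all $k$ and $s$.
For $a=\pi_t^*(s)$, formula \eqref{eq:unrolled} therefore gives
$\widehat V_t(s,\mu,u)\le u_t(s)=V_t^*(s,\mu)$. Theorem~\ref{thm:upper} gives the
reverse inequality.
\end{proof}

\end{document}
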